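# A SHORT PROOF OF NEAR-OPTIMAL REGRET FOR DECENTRALIZED ONLINE NON-CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In decentralized online non-convex optimization (D-ONO), $n$ networked agents try to stay near stationary points of a changing global loss. Anonymous (2026) showed that Accelerated Decentralized Gradient Tracking (ADGT) gives every agent local regret $\tilde O(\rho^{-1/2}(1+V_T)+\sigma_g\sqrt{(1+V_T)T/n})$. That proof solves a system of coupled error estimates, once for exact gradients and again for stochastic ones. We prove the same theorem, for the same algorithm and under the same assumptions, with one error quantity: the distance from the agents to the network average one block in the future. This distance controls the delay, the disagreement and the movement of the iterates at once. Two scalar inequalities then settle both oracles, with explicit constants. We also give elementary proofs of the matching lower bounds.

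## 1 INTRODUCTION

Online non-convex optimization judges a learner by the squared gradient norms of the losses at its decisions. In the decentralized version, agent $i$ plays $x_{i,t}$ in round $t$, sees one gradient of its own loss $f_{i,t}$, and talks once to its neighbors. It is charged for the global loss $f_t=\frac1n\sum_j f_{j,t}$. Anonymous (2026), henceforth the *source paper*, determined the optimal regret up to a factor $\log n$. The answer depends on the spectral gap $\rho$, the function variation $V_T$ and the noise level $\sigma_g$.

The upper bound is the main theorem of the source paper, and its Appendix B is the only earlier proof we know. It follows five quantities: the regret of the average iterate, the error of the delayed gradient, the disagreement of the decisions, the disagreement of the trackers, and the movement of the decisions. These are bounded in terms of one another. For each oracle, the proof must absorb a stepsize-dependent term into the left-hand side five times.

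We remove this system by changing the reference point. ADGT applies each gradient one block late, so the *next* network average $w_z=\bar x_{z+1}$ performs gradient descent without delay. Let $\delta$ be the largest distance from an agent's trajectory to $w$. The step $w_z-w_{z-1}$ equals $w_z-\bar x_z$, which is the average of the agents' deviations from $w_z$. Hence $\delta$ bounds the movement by its very definition. Our contributions are the following.

- We prove the upper bounds of the source paper (its Theorems 4.1 and 4.2) together, from two inequalities in $\delta$. We use its block length $\Theta(\rho^{-1/2}\log n)$ and lose no factor $\log T$.
- We prove its lower bounds (Theorems 5.1 and 5.2) without importing a hard function or a graph construction. Our hard function is a one-line trigonometric sum.

Table 1: The two proofs compared.

| | Source paper | This paper |
|---|---|---|
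| Error quantities | five, coupled | $\delta$ and one gradient norm |
| Stepsize-dependent absorptions | five per oracle | one in total |
| Exact and stochastic oracles | two proofs | one proof |
| Imported results | gossip rate, graph family, zero-chain lemmas | none |

### 1.1 Related Work

**Online non-convex optimization.** Local regret is due to Hazan et al. (2017). Guan et al. (2024) found the optimal single-agent rates for unsmoothed losses. From the source paper we keep the telescoping of block losses, the variance identity within a block, and the use of function variation to bound gradient variation.

**Gradient tracking and delay.** Accelerated gossip goes back to Liu & Morse (2011), and Wan et al. (2024) spread it over blocks of online rounds. Qiu et al. (2026) and Kluger et al. (2026) treat such blocks as a delay, for bandits and for convex optimization respectively. Our $w$ is a virtual iterate in the sense of Mania et al. (2017) and Stich & Karimireddy (2019). Taking norms of whole trajectories follows the small-gain analysis of Nedić et al. (2017). For static losses, Alghunaim & Yuan (2021) merge the two disagreement errors into one. Our addition is the observation that, for ADGT, the distance to the virtual iterate also dominates the movement that drives the tracker.

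**Lower bounds.** Using fresh coordinates after each change of loss follows the source paper. We take ring lattices from Yuan et al. (2022), the use of two distant groups of agents from Scaman et al. (2017), and the Bernoulli oracle from Arjevani et al. (2023). Our hard function simplifies the chain of Carmon et al. (2020) and keeps their idea of preventing cancellation within a partial derivative. Peng et al. (2026) use a piecewise polynomial version of that chain.

### 1.2 Paper Organization

Sections 2 and 3 recall the model and ADGT. Sections 4 and 5 state the upper and lower bounds, and Section 6 concludes. Complete proofs are in Appendices A and B.

## 2 PRELIMINARIES

### 2.1 Notations and Assumptions

The agents are the vertices of an undirected graph on $[n]$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\|f\|_\infty=\sup_x|f(x)|$. Let $J=\frac1n\mathbf 1\mathbf 1^\top$. A bar denotes an average over agents. The losses $f_{i,t}:\mathbb R^d\to\mathbb R$ form an arbitrary fixed sequence, and $L,M>0$.

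**Assumption 2.1.** $\|f_{i,t}\|_\infty\le M$ for all $i,t$.

**Assumption 2.2.** Each $f_{i,t}$ is $L$-smooth, meaning that its gradient is $L$-Lipschitz.

**Assumption 2.3.** The matrix $W$ is symmetric, doubly stochastic and positive semidefinite. Its positive entries are exactly those on the diagonal and on the edges. Its spectral gap $\rho=1-\|W-J\|_2$ is positive.

**Assumption 2.4.** A query by agent $i$ at $x$ in round $t$ returns $\nabla f_{i,t}(x)+\xi_{i,t}$. Given the past and the current query points, $\xi_{1,t},\dots,\xi_{n,t}$ are independent, have mean zero, and have second moments at most $\sigma_g^2$.

The source paper uses this independence in its Section 4.2 and its Eq. (56). Exact gradients are the case $\sigma_g=0$.

### 2.2 Individual Local Regret and Algorithm Class

The regret of agent $i$ and the function variation are
$$\mathcal R_i(T)=\sum_{t=1}^T\|\nabla f_t(x_{i,t})\|^2,\qquad V_T=\sum_{t=2}^T\max_j\|f_{j,t}-f_{j,t-1}\|_\infty .$$
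We abbreviate $\Delta=2M+V_T$. The lower bounds concern the following class.

**Definition 2.5** (Decentralized linear-span algorithms). In round $t$, agent $i$ plays one point and queries one point of a subspace $\mathcal H_{i,t}$, where $\mathcal H_{i,1}=\{0\}$. The space $\mathcal H_{i,t+1}$ lies in the span of the round-$t$ subspaces and oracle answers of $i$ and its neighbors.

## 3 ALGORITHM

ADGT cuts time into blocks $\tau_z=\{(z-1)B+1,\dots,zB\}$ and makes one accelerated gossip step per round. The $B$ steps of a block multiply the agents' stacked vectors by $P=p_B(W)$, where
$$p_{-1}=p_0=1,\qquad p_{k+1}(\mu)=(1+\theta)\mu\,p_k(\mu)-\theta\,p_{k-1}(\mu).$$
We state the method in matrix form, with row $i$ belonging to agent $i$. We divide the source paper's gradients and trackers by $B$ and replace its stepsize $\gamma$ by $\eta=\gamma B$. The decisions are unchanged.

> **Algorithm 1** ADGT (Anonymous, 2026)
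>
> Start from $X_1=Y_0=G_0=G_{-1}=0$. In block $z=1,2,\dots$:
>
> 1. Agent $i$ plays and queries its row $x_{i,z}$ of $X_z$ in every round. The mean of its $B$ answers is the row $g_{i,z}$ of $G_z$.
> 2. During the same rounds, the agents compute
> $$Y_z=P(Y_{z-1}+G_{z-1}-G_{z-2}),\qquad X_{z+1}=PX_z-\eta Y_z.$$

We take the usual mixing coefficient, as in Wan et al. (2024), and a sufficiently long block:
$$\theta=\frac1{1+\sqrt{1-(1-\rho)^2}},\qquad B\ge\rho^{-1/2}\log_2(128n^2).\tag{1}$$

## 4 LOCAL REGRET ANALYSIS

One statement covers both oracles.

**Theorem 4.1.** *Suppose that Assumptions 2.1–2.4 and (1) hold. For every $0<\gamma\le1/(5BL)$ and every agent $i$, Algorithm 1 satisfies*
$$\mathbb E[\mathcal R_i(T)]\le120\left(\frac{\Delta}{\gamma}+\frac{L\gamma\sigma_g^2T}{n}\right).$$
*In particular, $\gamma=\min\{1/(5BL),\sqrt{n\Delta/(L\sigma_g^2T)}\}$ gives*
$$\mathbb E[\mathcal R_i(T)]\le600\,BL\Delta+240\,\sigma_g\sqrt{L\Delta T/n}.$$

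*Proof sketch.* Appendix A has the full proof. Let $a$ be the norm of the sequence of averaged noiseless gradients, and let $s$ bound the norm of the averaged noise.

- The look-ahead average $w$ moves by at most $\delta$, so each agent moves by at most $3\delta$.
- The descent inequality along $w$ then gives $\eta a^2\le\Delta+\frac32L\delta^2$.
- Disagreement is driven only by changes in the local gradients. This gives $\delta/\eta\le a+\frac12L\delta+\frac13\sqrt{L\Delta}+\frac43s$.

Substituting one inequality into the other bounds $\delta$ and $a$, and hence the regret.

**Remark 4.2** (The source paper's rates). Take $B=\Theta(\rho^{-1/2}\log n)$ and treat $L,M$ as constants. With $\sigma_g=0$ we obtain $\tilde O(\rho^{-1/2}(1+V_T))$, which is Theorem 4.1 there. In general we obtain $\tilde O(\rho^{-1/2}(1+V_T)+\sigma_g\sqrt{(1+V_T)T/n})$, which is Theorem 4.2 there. The conditions "$\gamma\le O(\cdot)$" in those statements must be read as choices of that order, because the agents stay at the origin as $\gamma\to0$.

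## 5 LOWER BOUNDS ON D-ONO

Fix a variation budget $0\le V\le MT$. Below, $c>0$ is an absolute constant. All instances satisfy Assumptions 2.1–2.4 and have $V_T\le V$.

**Theorem 5.1.** *Let $n\ge2$, $\rho\in[n^{-2},1]$ and $d\ge2+V/M$. There are a network with gap $\rho$ and diameter $\Theta(\rho^{-1/2})$, and a sequence of losses, on which every linear-span algorithm with exact gradients has*
$$\mathcal R_i(T)\ge c\min\{\rho^{-1/2}L(M+V),\ LMT\}\qquad\text{for all }i.$$

**Theorem 5.2.** *Let $\sigma_g>0$ and $d\ge T$. On any network, there are losses and an oracle for which every linear-span algorithm has*
$$\mathbb E[\mathcal R_i(T)]\ge c\min\{\sigma_g\sqrt{L(M+V)T/n},\ LMT\}\qquad\text{for all }i.$$

The range of $\rho$ contains the source paper's range $[1-\cos(\pi/n),1]$. The term $LMT$ describes the linear-regret regime. It cannot be dropped, since Lemma A.2 with $\psi=0$ gives $\mathcal R_i(T)\le4LMT$. It is inactive for large $T$ when $V=o(T)$ and the other parameters are fixed.

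Choosing the harder of the two instances on the network of Theorem 5.1 gives the maximum of the two bounds. Outside the linear regime, Theorem 4.1 is therefore tight for this class up to a factor $O(\log n)$.

## 6 CONCLUSION

When the agents are compared with their next average, the delay, disagreement and movement in ADGT become one error. The near-optimal regret bound then follows from two scalar inequalities. As in the source paper, the lower bounds are limited to linear-span algorithms.

## A LOCAL REGRET ANALYSIS OF ADGT

### A.1 Two Standard Facts

The first fact is the accelerated gossip rate (cf. Ye et al., 2023), which the source paper uses without proof. The second is Landau's inequality. We prove both for completeness.

**Lemma A.1.** *Under Assumption 2.3 and (1), $PJ=JP=J$ and $\lambda:=\|P-J\|_2\le1/(8n)$.*

*Proof.* The identities follow from $p_B(1)=1$. Write $\theta=1/(1+r)$, so that $\sqrt\rho\le r\le2\sqrt\rho$. Then $\theta\le2^{-\sqrt\rho}$. Also $\frac{1-\theta}{1+\theta}\le\sqrt\rho$, which is equivalent to $(1+\theta)^2(1-\rho)\le4\theta$.

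Let $\mu\in[0,1-\rho]$ be an eigenvalue of $W$ on $\mathbf 1^\perp$, and put $Q_k=p_k^2-(1+\theta)\mu p_kp_{k-1}+\theta p_{k-1}^2$. The recursion gives $Q_{k+1}=\theta Q_k$. Completing the square in $p_{B-1}$,
$$(1-\mu)p_B^2\le\Big(1-\frac{(1+\theta)^2\mu^2}{4\theta}\Big)p_B^2\le Q_B=\theta^B(1+\theta)(1-\mu).$$
Hence $p_B(\mu)^2\le2^{1-B\sqrt\rho}\le1/(64n^2)$. ∎

**Lemma A.2.** *If $\phi,\psi$ are $L$-smooth, then $\|\nabla\phi(x)-\nabla\psi(x)\|^2\le4L\|\phi-\psi\|_\infty$ for all $x$.*

*Proof.* The function $u=\phi-\psi$ is $2L$-smooth. For $v=\nabla u(x)/(2L)$,
$$2\|u\|_\infty\ge u(x+v)-u(x-v)\ge2\langle\nabla u(x),v\rangle-2L\|v\|^2=\|\nabla u(x)\|^2/(2L).\qquad∎$$

### A.2 Proof of Theorem 4.1

**Notation.** Set the losses and the noise to zero for $t\notin[T]$, and run $N=\lceil T/B\rceil+1$ blocks. The first $T$ decisions are unaffected, and $G_N=0$. The numbers $\nu_t=\max_i\|f_{i,t}-f_{i,t-1}\|_\infty$ have sum at most $\Delta$.

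Let $F_{i,z}$ and $F_z$ be the means of $f_{i,t}$ and $f_t$ over $t\in\tau_z$. They are $L$-smooth and vanish for $z=0$ and $z=N$. Moreover,
$$\sum_{z=1}^N\|F_{i,z}-F_{i,z-1}\|_\infty\le\frac1B\sum_t\|f_{i,t}-f_{i,t-B}\|_\infty\le\Delta.\tag{2}$$

For a random sequence $A=(A_1,\dots,A_N)$ of vectors or matrices, define a norm and a shift by
$$\|A\|_\Sigma^2=\sum_{z=1}^N\mathbb E\|A_z\|^2,\qquad SA=(0,A_1,\dots,A_{N-1}).$$
Clearly $\|SA\|_\Sigma\le\|A\|_\Sigma$. All norms below are finite, because the gradients are bounded and the noise has finite variance. Algorithm 1 reads
$$Y=PS(Y+G-SG),\qquad X=S(PX-\eta Y).\tag{3}$$

Write $g_{i,z}=\nabla F_{i,z}(x_{i,z})+e_{i,z}$ and $\bar g_z=h_z+\bar e_z$, where $h_z=\frac1n\sum_j\nabla F_{j,z}(x_{j,z})$. By Assumption 2.4 the noise vectors $\xi_{i,t}$ are pairwise uncorrelated, so
$$\|\bar e\|_\Sigma\le s,\qquad\|e_i\|_\Sigma\le\sqrt n\,s,\qquad\text{where } s^2=\frac{\sigma_g^2T}{nB^2}.$$
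Finally, define
$$w_1=0,\qquad w_{z+1}=w_z-\eta\bar g_z,\qquad\delta=\max_i\|x_i-w\|_\Sigma,\qquad a=\|h\|_\Sigma .$$

**Step 1: $\delta$ controls the movement and the gradient error.** Averaging the rows of (3) gives $\bar y-S\bar g=S(\bar y-S\bar g)$. Hence $\bar y=S\bar g$, and then $\bar x=Sw$. Since $\bar g_N=0$,
$$\eta\|\bar g\|_\Sigma=\|w-Sw\|_\Sigma=\|w-\bar x\|_\Sigma\le\delta.\tag{4}$$
Let $\nabla F(w)$ denote the sequence $(\nabla F_z(w_z))_z$. The triangle inequality through $w$ and $Sw$, and smoothness, give respectively
$$\|x_i-Sx_i\|_\Sigma\le3\delta,\qquad\|\nabla F(w)-h\|_\Sigma\le L\delta.\tag{5}$$

**Step 2: Descent bounds $a$ in terms of $\delta$.** By smoothness of $F_z$,
$$\eta\langle h_z,\bar g_z\rangle\le F_z(w_z)-F_z(w_{z+1})+\langle h_z-\nabla F_z(w_z),\eta\bar g_z\rangle+\tfrac L2\|\eta\bar g_z\|^2.$$
Sum over $z$ and take expectations. The left side becomes $\eta a^2$, because $h_z$ is determined before the noise of block $z$ is drawn. The function values add up to $\sum_z(F_z-F_{z-1})(w_z)$, which is at most $\Delta$ by (2). Cauchy–Schwarz, (4) and (5) bound the remaining terms, and we obtain
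$$\eta a^2\le\Delta+\tfrac32L\delta^2.\tag{6}$$

**Step 3: Gossip bounds $\delta$ in terms of $a$.** A local gradient changes through its query point, its loss and its noise:
$$g_{i,z}-g_{i,z-1}=[\nabla F_{i,z}(x_{i,z})-\nabla F_{i,z}(x_{i,z-1})]+\nabla(F_{i,z}-F_{i,z-1})(x_{i,z-1})+[e_{i,z}-e_{i,z-1}],$$
where $x_{i,0}=e_{i,0}=0$. Apply (5) to the first term, and Lemma A.2 with (2) to the second. This gives $\|g_i-Sg_i\|_\Sigma\le3L\delta+2\sqrt{L\Delta}+2\sqrt n\,s$. Stacking the $n$ rows,
$$\|G-SG\|_\Sigma\le n\,(3L\delta+2\sqrt{L\Delta}+2s).$$

Let $\tilde X=(I-J)X$ and $\tilde Y=(I-J)Y$. Since $(I-J)P=(P-J)(I-J)$, multiplying (3) by $I-J$ and taking norms gives
$$(1-\lambda)\|\tilde Y\|_\Sigma\le\lambda\|G-SG\|_\Sigma,\qquad(1-\lambda)\|\tilde X\|_\Sigma\le\eta\|\tilde Y\|_\Sigma .$$
By Lemma A.1, $\lambda/(1-\lambda)^2\le1/(6n)$, so $\|\tilde X\|_\Sigma\le\frac\eta6(3L\delta+2\sqrt{L\Delta}+2s)$. By the equalities in (4),
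$$\delta\le\|w-\bar x\|_\Sigma+\|\tilde X\|_\Sigma\le\eta(a+s)+\|\tilde X\|_\Sigma.$$
Therefore
$$\delta/\eta\le a+\tfrac12L\delta+\tfrac13\sqrt{L\Delta}+\tfrac43s.\tag{7}$$

**Step 4: Solving the two inequalities.** Put $\alpha=L\eta\le\frac15$ and $q=\sqrt{\Delta/\eta}$, so that $L\Delta=\alpha q^2$. By (6), $a\le q+\sqrt{3\alpha/2}\,\delta/\eta$. Insert this in (7). Since $\sqrt{3\alpha/2}+\alpha/2\le\frac23$, we get
$$\delta/\eta\le4(q+s).$$
Now use smoothness, (5), and $\sqrt{3\alpha/2}+2\alpha\le\frac94\sqrt\alpha$. For every agent $i$,
$$\|\nabla F(x_i)\|_\Sigma\le a+2L\delta\le q+9\sqrt\alpha\,(q+s)\le6q+9\sqrt\alpha\,s.\tag{8}$$

It remains to pass from blocks to rounds. For $t\in\tau_z$ we have $\|f_t-F_z\|_\infty\le\sum_{t'\in\tau_z}\nu_{t'}$. The variance identity and Lemma A.2 give, at any $x$,
$$\sum_{t\in\tau_z}\|\nabla f_t(x)\|^2=B\|\nabla F_z(x)\|^2+\sum_{t\in\tau_z}\|\nabla(f_t-F_z)(x)\|^2\le B\|\nabla F_z(x)\|^2+4BL\sum_{t\in\tau_z}\nu_t.$$
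Take $x=x_{i,z}$, sum over $z$, and apply (8) with Cauchy–Schwarz:
$$\mathbb E[\mathcal R_i(T)]\le117B(q^2+\alpha s^2)+4BL\Delta\le120B(q^2+\alpha s^2).$$
This is the first claim, because $Bq^2=\Delta/\gamma$ and $B\alpha s^2=L\gamma\sigma_g^2T/n$. The second follows by substituting the stated $\gamma$. ∎

## B LOWER BOUNDS OF D-ONO

Both proofs split $[T]$ into $m=1+\lfloor V/(2M)\rfloor\le T$ consecutive epochs, each of length at least $H=\lfloor T/m\rfloor$. The losses are bounded by $M$ and change only between epochs. Thus
$$V_T\le2M(m-1)\le V,\qquad mH\ge T/2,\qquad Mm\ge(M+V)/3.\tag{9}$$
Each epoch uses fresh coordinates. When it begins, these coordinates vanish on every $\mathcal H_{i,t}$.

### B.1 Lower Bound with Exact Gradients

**Lemma B.1.** *For $n\ge2$ and $\rho\in[n^{-2},1]$, some network satisfies Assumption 2.3 with gap $\rho$ and has diameter at most $\rho^{-1/2}$. It contains sets $A_1,A_2$, each of at least $n/8$ agents, at distance at least $\rho^{-1/2}/8$ from each other.*

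*Proof.* If $\rho>1/16$, take the complete graph with $W=(1-\rho)I+\rho J$, and split the agents as evenly as possible.

Otherwise $n\ge4$, and $k=\lceil n\sqrt\rho\rceil$ satisfies $k\le2n\sqrt\rho\le n/2$. Join agents at cyclic distance at most $k$. The diameter is at most $\lceil n/(2k)\rceil\le\rho^{-1/2}$. The arcs $(0,n/4]$ and $(n/2,3n/4]$ each contain at least $\lfloor n/4\rfloor\ge n/8$ agents. Their distance is at least $n/(4k)\ge\rho^{-1/2}/8$.

Let $C$ be the cyclic shift matrix and $\Lambda=\frac1{4k}\sum_{l=1}^k(2I-C^l-C^{-l})$. Its eigenvalues on $\mathbf 1^\perp$ are
$$\mu(\omega)=\frac1k\sum_{l=1}^k\sin^2(l\omega)\le1,\qquad\omega=\pi j/n,\quad1\le j\le n/2.$$
If $k\omega\le\pi/2$, then $\sin(l\omega)\ge2l/n$, so $\mu(\omega)\ge k^2/n^2\ge\rho$. If $k\omega>\pi/2$, then $k\sin\omega>1$, so
$$\mu(\omega)=\frac12+\frac1{4k}-\frac{\sin((2k+1)\omega)}{4k\sin\omega}\ge\frac14\ge\rho.$$
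Hence $W=I-(\rho/\min_\omega\mu(\omega))\Lambda$ satisfies Assumption 2.3 with gap exactly $\rho$. ∎

*Proof of Theorem 5.1.* Use the network of Lemma B.1. The function $\phi(y)=M\sin(\sqrt{L/M}\,y)$ is $L$-smooth, is bounded by $M$, and has $\phi'(0)^2=LM$. In epoch $k$, give the agents of $A_1$ the loss $\phi([x]_{2k-1})$, those of $A_2$ the loss $\phi([x]_{2k})$, and all others zero.

Any agent $i$ is at distance $r\ge\rho^{-1/2}/16$ from one of the two sets. That set's fresh coordinate travels at most one edge per round. It is therefore zero in the first $\min\{r,H\}$ decisions of agent $i$ in the epoch, and each of these decisions costs at least $LM/64$. So $\mathcal R_i(T)\ge LMm\min\{r,H\}/64$, and (9) gives the claim. ∎

### B.2 Lower Bound with Stochastic Gradients

For $v\in\mathbb R^K$, put $u_j=\sin v_j$, $u_0=1$ and $u_{K+1}=0$, and define
$$\Phi(v)=\sum_{j=1}^Ku_j\,(u_{j-1}^2+|u_j|).$$
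Let $\operatorname{prog}(v)$ be the last index at which $v$ is nonzero, with $\operatorname{prog}(0)=0$.

**Lemma B.2.** *The function $\Phi$ is $7$-smooth and $|\Phi|\le2K$. If $\ell=\operatorname{prog}(v)<K$, then $\|\nabla\Phi(v)\|^2\ge1/8$, $|\partial_{\ell+1}\Phi(v)|\le1$, and $\partial_j\Phi(v)=0$ for $j>\ell+1$.*

*Proof.* The bound on $|\Phi|$ is clear. We have
$$\partial_j\Phi(v)=\cos v_j\,\big(u_{j-1}^2+2|u_j|+2u_ju_{j+1}\big),$$
which gives the last two claims. This expression is Lipschitz in $v_{j-1},v_j,v_{j+1}$ with constants $1,5,1$, so $\nabla\Phi$ is $7$-Lipschitz.

The bracket is at least $u_{j-1}^2$. Since $u_K=0$, there is a first index $j\ge1$ with $u_j^2\le\frac12$. There $\cos^2v_j\ge\frac12$ and $u_{j-1}^2>\frac12$, so $(\partial_j\Phi)^2\ge\frac18$. ∎

*Proof of Theorem 5.2.* Let
$$K=\min\{H,\lceil\sqrt{nHLM}/\sigma_g\rceil\},\qquad\beta^2=\frac{2KL}{7M},\qquad\epsilon^2=\frac{LM}{14K},\qquad p=\frac{\epsilon^2}{\epsilon^2+\sigma_g^2}.$$
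In each epoch, let $v$ consist of $K$ fresh coordinates of $x$. This uses $mK\le T$ coordinates in all. Give every agent the loss $\frac M{2K}\Phi(\beta v)$. It is $L$-smooth, is bounded by $M$, and has gradient $\epsilon\nabla\Phi(\beta v)$.

The oracle returns this gradient with one change. If $\operatorname{prog}(v)<K$, it multiplies coordinate $\operatorname{prog}(v)+1$ by $\zeta/p$, where $\zeta$ is a fresh Bernoulli($p$) variable. The answer is unbiased, and by Lemma B.2 its variance is at most $\epsilon^2(1-p)/p=\sigma_g^2$.

Consider the largest value of $\operatorname{prog}(v)$ over all agents' subspaces. It starts the epoch at zero. It rises by at most one per round, and only when one of that round's $n$ coins equals one. We claim that with probability at least $\frac12$, it is below $K$ at the start of each of the first $H$ rounds. This is certain if $K=H$. Otherwise $K^2\ge nHLM/\sigma_g^2$, so the expected number of successful coins in those rounds is $nHp\le nH\epsilon^2/\sigma_g^2\le K/14$. Markov's inequality then proves the claim.

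On this event, Lemma B.2 shows that every agent pays at least $\epsilon^2/8$ in each of those rounds. Using $K\le1+\sqrt{nLMT/m}/\sigma_g$,
$$\mathbb E[\mathcal R_i(T)]\ge\frac{mH\epsilon^2}{16}\ge\frac{LMT}{448K}\ge\frac1{896}\min\Big\{LMT,\ \sigma_g\sqrt{LMmT/n}\Big\}.$$
The last inequality of (9) completes the proof. ∎
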